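# Exact convergence rates of an SDP method for fractional semi-infinite programming problems with SOS-convex polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Zhang proposed a hierarchy of semidefinite programming (SDP) lower bounds for fractional semi-infinite programs with sos-convex data, and bounded its error from above under Slater conditions. We determine the asymptotic behavior of this error for every instance whose index set is a semialgebraic convex body. Either the hierarchy is exact at a finite order, or its error at order $k$ is $(c+o(1))k^{-\alpha}$, where $c>0$ and $\alpha$ is a positive rational number. No constraint qualification, uniqueness or nondegeneracy is assumed. The same alternative holds for the outer approximations of the feasible set. The exponent is that of an explicit discretization problem. Every positive rational exponent occurs, and $\alpha\ge2$ under the Slater condition.

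*Keywords:* fractional optimization; convex semi-infinite systems; semidefinite relaxations; exact asymptotics; extremal functions.

## 1. Introduction

We study the fractional semi-infinite polynomial programming problem

$$
r^\star:=\min_{x\in\mathbb R^m}\ \frac{f(x)}{g(x)}\quad\text{s.t.}\quad \varphi_1(x)\le0,\dots,\varphi_s(x)\le0,\quad p(x,y)\le0\ \ \forall y\in\mathbf Y,\tag{FSIPP}
$$

where $f,g,\varphi_j\in\mathbb R[x]$ and $p\in\mathbb R[x,y]$. Write $\mathbf K$ for its feasible set and $\mathbf S$ for its set of minimizers, which is supposed to be nonempty. Following Guo and Zhang [GZ], we consider the assumptions below.

**A1:** $\mathbf Y\subseteq[-1,1]^n$ is closed, and the polynomials $\varphi_j$ and $p(\cdot,y)$, $y\in\mathbf Y$, are sos-convex.

**A2:** $f$ and $-g$ are sos-convex, $g>0$ on $\mathbf K$, and either $f\ge0$ on $\mathbf K$ or $g$ is affine.

**A3** (Slater condition)**:** Some point satisfies all the constraints strictly.

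SDP relaxations of convex semi-infinite polynomial programs were developed in [GS, GJ]. Guo and Zhang [GZ] used Lasserre's measure-based description of nonnegative polynomials [L2] to obtain lower bounds $r_k$ of $r^\star$ and approximate minimizers. They also obtained outer approximations $\Lambda_k$ of the feasible set which have semidefinite representations (SDr). Under Slater conditions and a density condition on $\mathbf Y$, they bounded the errors of $r_k$ and $\Lambda_k$ by $O(\log k/k)$. They noted the improvements $O(\log^2k/k^2)$ for convex bodies and $O(k^{-2})$ for simplices and ball-like bodies. Convergent hierarchies for wider classes of data appear in [HKN, GGL].

More is known about the special case of minimizing one polynomial over $\mathbf Y$. Slot and Laurent [SL1, SL2] proved the rate $O(\log^2k/k^2)$ for convex bodies and for semialgebraic sets with dense interior. De Klerk and Laurent [KL] found the exact order for particular objectives on the box from the zeros of orthogonal polynomials. Zhao [Z, Theorem 18.6] obtained $O(k^{-2})$ on every convex body, with a matching lower bound for affine objectives. These results give the worst-case order, but not the behavior of an arbitrary given instance.

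We describe that behavior under the following assumptions on the index set.

**B1:** $\mathbf Y$ is a convex body and the reference measure is the Lebesgue measure on $\mathbf Y$.

**B2:** $\mathbf Y$ is semialgebraic.

Boxes, balls and all full-dimensional polytopes are covered. Our main result, Theorem 4.3, states that under **A1–2** and **B1–2**, either $r_k=r^\star$ for all large $k$, or

$$
\lim_{k\to\infty}k^{\alpha}(r^\star-r_k)\ \text{ exists and lies in }(0,\infty)\quad\text{for some rational }\alpha>0.
$$

The same holds for the Hausdorff error of $\Lambda_k$. We also obtain a power rate for the approximate minimizers and an extrapolation rule that accelerates every instance without finite convergence. Acceleration was raised as a question in [GZ, Remark 5.1]. Even for polynomial minimization over a box, we know of no earlier proof that the limit exists for every objective.

The main ingredient is Theorem 4.2: after an arbitrarily small relative change of $k$, Lasserre's cones depend semialgebraically on $k$. Its proof draws on several known ideas.

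- Our local norms are a version of the metrics of Dubiner [D] and Dai and Prymak [DP].
- The weighted inequality follows the methods for doubling weights [MT] and uses Peetre's maximal function [P].
- Testing positivity on the smallest resolvable cells is in the spirit of Fefferman's uncertainty principle [F].
- The description of the extremal function by ellipses and simplices is due to Baran [B], Burns, Levenberg and Ma'u [BLM], and Ma'u [M].

Section 2 collects preliminaries and Section 3 recalls the relaxations. The convergence rate is analyzed in Section 4, and Section 5 gives examples. Two lemmas are proved in Appendix A.

## 2. Preliminaries

The Euclidean norm is $|\cdot|$, and $\mathbb R[y]_k$ is the space of real polynomials of degree at most $k$. We write $a\asymp b$ if $a/b$ stays between two positive constants, and $a\sim b$ if $a/b\to1$.

Let $d=\max\{1,\deg_yp\}$ and let $\nu$ be a finite measure with support $\mathbf Y$. Define

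$$
\mathcal P=\{\psi\in\mathbb R[y]_d:\psi\ge0\text{ on }\mathbf Y\},\qquad
\mathcal P^k=\Big\{\psi\in\mathbb R[y]_d:\int\psi q^2\,d\nu\ge0\ \ \forall q\in\mathbb R[y]_k\Big\}.
$$

**Theorem 2.1** ([L2, Theorem 3.2]). *The closed cones $\mathcal P^k$ decrease with $k$, and their intersection is $\mathcal P$.*

A polynomial is *sos-convex* if its Hessian equals $G^TG$ for a polynomial matrix $G$.

**Proposition 2.1** ([L1, Theorem 2.6]). *Let $\mathscr L$ be a linear functional on $\mathbb R[x]_{2l}$ which is nonnegative on squares and has $\mathscr L(1)=1$. Then $h(\mathscr L(x))\le\mathscr L(h)$ for every sos-convex $h\in\mathbb R[x]_{2l}$, where $\mathscr L(x)=(\mathscr L(x_1),\dots,\mathscr L(x_m))$.*

We use two standard facts of semialgebraic geometry [BCR]. First, sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. Second, by Puiseux expansion, a semialgebraic function $\phi:[2,\infty)\to[0,\infty)$ either vanishes for all large $\tau$ or satisfies $\phi(\tau)\sim c\tau^{-\alpha}$ with $c>0$ and $\alpha\in\mathbb Q$.

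We also need two results from complex analysis.

**Proposition 2.2** ([B]; see [K, Section 5.4]). *The function $\operatorname{arcosh}\big(|z_1|+\dots+|z_n|+|1-z_1-\dots-z_n|\big)$, which is the extremal function of the standard simplex, is plurisubharmonic on $\mathbb C^n$.*

**Theorem 2.2** ([H, Theorem 4.4.2]). *Let $W$ be plurisubharmonic on $\mathbb C^n$, and let $\eta$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\eta|^2e^{-W}<\infty$. Then $\bar\partial U=\eta$ has a solution with*

$$
\int_{\mathbb C^n}|U|^2e^{-W}(1+|v|^2)^{-2}\le\int_{\mathbb C^n}|\eta|^2e^{-W}.
$$

## 3. SDP relaxations of FSIPP

### 3.1. Lower bounds and outer SDr approximations

Fix $\mathfrak R,g^\star>0$ such that some $u^\star\in\mathbf S$ has $|u^\star|\le\mathfrak R$ and $g(u^\star)\ge g^\star$. Let $\mathbf B=\{x:|x|\le\mathfrak R\}$. Let $\mathbf d\ge1$ be the least integer such that all the data have degree at most $2\mathbf d$ in $x$.

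Let $\mathbf M$ consist of the polynomials $\sigma_0+\sigma_1(\mathfrak R^2-|x|^2)+\sigma_2(g-g^\star)$, where the $\sigma_i$ are sums of squares and each term has degree at most $2\mathbf d$. Let $\mathbf M_0$ be the subcone with $\sigma_2=0$. The dual cones are denoted by $\mathbf M^*$ and $\mathbf M_0^*$. For any set $\mathcal C$ with $\mathcal P\subseteq\mathcal C\subseteq\mathbb R[y]_d$, put

$$
\begin{aligned}
\mathcal F(\mathcal C)&=\{\mathscr L\in\mathbf M^*:\ \mathscr L(g)=1,\ \mathscr L(\varphi_j)\le0\ \forall j,\ -\mathscr L(p)\in\mathcal C\},\\
\Lambda(\mathcal C)&=\{\mathscr L(x):\ \mathscr L\in\mathbf M_0^*,\ \mathscr L(1)=1,\ \mathscr L(\varphi_j)\le0\ \forall j,\ -\mathscr L(p)\in\mathcal C\}.
\end{aligned}
$$

Here $\mathscr L$ acts on $x$ only. The relaxations of [GZ] are

$$
r_k=\min\{\mathscr L(f):\mathscr L\in\mathcal F(\mathcal P^k)\},\qquad\Lambda_k=\Lambda(\mathcal P^k).\tag{D$_k$}
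$$

The approximate minimizer extracted from $\mathscr L$ is $u_{\mathscr L}=\mathscr L(x)/\mathscr L(1)$. The sos dual of this SDP has the same value, with or without **A3** [GZ, Theorem 3.1(i) and Remark 3.2].

### 3.2. Three measures of error

Define

$$
\begin{aligned}
e^{\rm val}(\mathcal C)&=\sup\{r^\star-\mathscr L(f):\mathscr L\in\mathcal F(\mathcal C)\},\\
e^{\rm sol}(\mathcal C)&=\sup\{\operatorname{dist}(u_{\mathscr L},\mathbf S):\mathscr L\in\mathcal F(\mathcal C),\ \mathscr L(f)\le r^\star\},\\
e^{\rm set}(\mathcal C)&=\sup\{\operatorname{dist}(u,\mathbf K\cap\mathbf B):u\in\Lambda(\mathcal C)\}.
\end{aligned}
$$

These quantities increase with $\mathcal C$. They are nonnegative, since the functional $h\mapsto h(u^\star)/g(u^\star)$ lies in $\mathcal F(\mathcal P)$ and $\mathbf K\cap\mathbf B\subseteq\Lambda(\mathcal P)$.

A subscript $k$ indicates $\mathcal C=\mathcal P^k$. Thus $e_k^{\rm val}=r^\star-r_k$, and $e_k^{\rm set}$ is the Hausdorff distance between $\Lambda_k$ and $\mathbf K\cap\mathbf B$. Every approximate minimizer of order $k$ lies within $e^{\rm sol}_k$ of $\mathbf S$.

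The convergence argument of [GZ] does not need **A3**, as we now recall.

**Proposition 3.1.** *Under **A1–2**, the three errors are finite for every $\mathcal C$, and $e_k^{\rm val}$, $e_k^{\rm sol}$ and $e_k^{\rm set}$ decrease to $0$.*

*Proof.* The moments of any $\mathscr L\in\mathbf M_0^*$ are bounded by a fixed multiple of $\mathscr L(1)$ [GZ, Proposition 3.3]. On $\mathcal F(\mathcal C)$ we have $\mathscr L(1)\le1/g^\star$, and $\mathscr L(g)=1$ keeps $\mathscr L(1)$ away from $0$. This gives finiteness.

Put $F=f-r^\star g$. It is sos-convex because $r^\star\ge0$ or $g$ is affine. It is nonnegative on $\mathbf K$, and its zeros in $\mathbf K$ form $\mathbf S$. Proposition 2.1 gives

$$
h(u_{\mathscr L})\le\mathscr L(h)/\mathscr L(1)\quad\text{for }h=|x|^2,\ -g,\ F,\ \varphi_j,\ p(\cdot,y)\ \ (y\in\mathbf Y).\tag{1}
$$

Hence $\Lambda(\mathcal P)=\mathbf K\cap\mathbf B$. Likewise, every $\mathscr L\in\mathcal F(\mathcal P)$ has $u_{\mathscr L}\in\mathbf K$ and $\mathscr L(f)\ge r^\star$, with equality only if $u_{\mathscr L}\in\mathbf S$. By Theorem 2.1, the compact sets of functionals attached to $\mathcal P^k$ decrease to those attached to $\mathcal P$. The claim follows by compactness. ∎

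## 4. Convergence rate analysis

Throughout this section **B1** holds. After a translation, $0$ is an interior point of $\mathbf Y$. The polar body $\mathbf Y^\circ$ is then compact and contains $0$ in its interior, and

$$
\mathbf Y=\{y:\ell_a(y)\ge0\ \ \forall a\in\mathbf Y^\circ\},\qquad \ell_a(y):=1-a\cdot y.
$$

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\mathbf Y$ and $d$. Put $N=d+n+1$.

### 4.1. Local norms and polynomial inequalities

For a scale $\tau\ge2$, a point $y\in\mathbf Y$ and $\xi\in\mathbb C^n$, define

$$
w_a(y)=1+\tau^2\ell_a(y),\qquad \|\xi\|_{y}=\max_{a\in\mathbf Y^\circ}\frac{\tau^2|a\cdot\xi|}{\sqrt{w_a(y)}},\qquad D(y,z)=1+\|z-y\|_y.
$$

Let $\omega(y)$ be the volume of the real unit ball of $\|\cdot\|_y$. For $0\ne\psi\in\mathbb R[y]_d$, let

$$
\psi^\sharp(y)=\max\{|\psi(y+\xi)|:\xi\in\mathbb R^n,\ \|\xi\|_y\le1\}.
$$

We add the scale as a subscript when several scales occur. From the definition,

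$$
R\|\xi\|_{y,\tau}\le\|\xi\|_{y,R\tau}\le R^2\|\xi\|_{y,\tau}\qquad(R\ge1).\tag{2}
$$

By John's theorem, there is a real invertible matrix $A$ with

$$
|v|\le\|Av\|_{y,\tau}\le\sqrt n\,|v|\qquad(v\in\mathbb R^n).\tag{3}
$$

The upper bound in (3) then holds for complex $v$ too.

**Lemma 4.1.** *Let $y,z,z'\in\mathbf Y$, $D=D(y,z)$ and $0\ne\psi\in\mathbb R[y]_d$.*

(i) *$D^{-1}\|\cdot\|_y\le\|\cdot\|_z\le D\|\cdot\|_y$. Consequently $D(z,y)\le D^2$, $D(y,z')\le D(y,z)D(z,z')$ and $D^{-n}\le\omega(z)/\omega(y)\le D^n$.*

(ii) *For $0<\delta\le1$, the set $\{z\in\mathbf Y:\|z-y\|_y\le\delta\}$ contains a $\|\cdot\|_y$-ball of radius $c\delta$. The mean of $\psi^2$ on this ball is at least $c_\delta\psi^\sharp(y)^2$.*

(iii) *$\int_{\mathbf Y}D(y,z)^{-n-1}dz\le C\omega(y)$.*

(iv) *$|\psi(z)-\psi(y)|\le C\psi^\sharp(y)\|z-y\|_yD^{d-1}$ and $cD^{-2d}\le\psi^\sharp(z)/\psi^\sharp(y)\le CD^{2d}$.*

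*Proof.* (i) We have $|w_a(z)-w_a(y)|\le(D-1)\sqrt{w_a(y)}$, so $|\sqrt{w_a(z)}-\sqrt{w_a(y)}|\le D-1$. Both roots are at least $1$, so their ratio lies in $[1/D,D]$. The consequences follow from this comparison and the triangle inequality.

(ii) Let $y'=(1-\tau^{-2})y$. Then $\|y'-y\|_y\le C$ and

$$
\tau^2\ell_a(y')=1+(\tau^2-1)\ell_a(y)\ge\tfrac12\sqrt{w_a(y)}.
$$

So $\mathbf Y$ contains the $\|\cdot\|_y$-ball of radius $1/2$ about $y'$. Contract this ball toward $y$. The bound on the mean follows from the equivalence of norms on $\mathbb R[v]_d$, applied to $\psi(y+Av)$.

(iii) Substitute $z=y+Av$.

(iv) The coefficients of $\psi(y+Av)$ are bounded by $C\psi^\sharp(y)$, which gives the first inequality. By (i), the unit ball at $z$ lies in the $\|\cdot\|_y$-ball of radius $2D$ about $y$. Hence $\psi^\sharp(z)\le CD^d\psi^\sharp(y)$. For the lower bound, exchange $y$ and $z$ and use (i). ∎

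For $z\in\mathbb C^n$ define

$$
H(z)=\max\Big\{\sum_{i=0}^n\lambda_i|\ell_{a_i}(z)|:\ a_i\in\mathbf Y^\circ,\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_ia_i=0\Big\}.
$$

The constraints give $\sum_i\lambda_i\ell_{a_i}=1$. Thus $H\ge1$, with equality on $\mathbf Y$. Put $V=\operatorname{arcosh}H$. This is the extremal function of $\mathbf Y$ (compare [BLM, M]). What matters below is that $H$ is semialgebraic under **B2**.

The next two lemmas are proved in Appendix A.

**Lemma 4.2.**

(i) *$V$ is continuous and plurisubharmonic, and $V(z)\le\log(1+|z|)+C$.*

(ii) *Every polynomial $q$ satisfies $|q(z)|\le e^{V(z)\deg q}\max_{\mathbf Y}|q|$ on $\mathbb C^n$.*

(iii) *If $y\in\mathbf Y$ and $z,z'\in\mathbb C^n$ satisfy $\|z-y\|_y,\|z'-y\|_y\le R$, then $\tau^2|H(z)-H(z')|\le2(1+R)\|z-z'\|_y$.*

Since $V^2\le2(H-1)$, part (iii) gives $\tau V\le3$ on the complex ball $\|z-y\|_y\le1$. Part (ii) and the Schwarz lemma then yield the Bernstein inequality

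$$
|q(z)-q(y)|\le C_\lambda\|z-y\|_y\max_{\mathbf Y}|q|\qquad(y,z\in\mathbf Y,\ \deg q\le\lambda\tau).\tag{4}
$$

**Lemma 4.3** (needle polynomials). *Let $\kappa=3Nn$. There are real polynomials $\chi_y=\chi_{y,\tau}$ of degree at most $\kappa\tau$, whose coefficients are bounded Borel functions of $y\in\mathbf Y$, such that*

$$
\chi_y(y)=1,\qquad0\le\chi_y(z)\le CD(y,z)^{-3N}\quad(z\in\mathbf Y).
$$

*Moreover, for $\rho=1$ and for $\rho=1/\psi^\sharp$,*

$$
c\rho(z)\le\int_{\mathbf Y}\chi_y(z)^2\rho(y)\frac{dy}{\omega(y)}\le C\rho(z)\qquad(z\in\mathbf Y).\tag{5}
$$

The integral in (5) is a polynomial in $z$ of degree at most $2\kappa\tau$.

For a polynomial $q$, let $M_q(y)=\max_{z\in\mathbf Y}|q(z)|D(y,z)^{-N}$. Note that $M_q\ge|q|$ on $\mathbf Y$.

**Proposition 4.1.** *If $0\ne\psi\in\mathbb R[y]_d$ and $q$ is a real polynomial of degree at most $\tau$, then*

$$
\int_{\mathbf Y}\psi^\sharp M_q^2\le C\int_{\mathbf Y}\frac{\psi^2}{\psi^\sharp}\,q^2.
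$$

*Proof.* Put $\theta=\psi^2q^2/\psi^\sharp$. Fix $y$, and let $z$ attain the maximum defining $M_q(y)$. By Lemma 4.1(i), $|q(z')|\le|q(z)|D(z,z')^N$ for all $z'\in\mathbf Y$. Hence $|q\chi_z|\le C|q(z)|$ on $\mathbf Y$.

Apply (4) to $q\chi_z$. It gives a constant $\delta\in(0,1]$ such that $|q(z')|\ge c|q(z)|$ whenever $z'\in\mathbf Y$ and $\|z'-z\|_z\le\delta$. Let $B$ be the ball inside this set provided by Lemma 4.1(ii). On $B$, the functions $\omega$ and $\psi^\sharp$ are comparable to their values at $z$. Therefore

$$
\psi^\sharp(z)q(z)^2\le C\int_B\theta(z')\frac{dz'}{\omega(z')}.
$$

For $z'\in B$ we have $D(z',y)\le D(y,z')^2\le4D(y,z)^2$. With Lemma 4.1(iv), this gives

$$
\psi^\sharp(y)M_q(y)^2\le CD(y,z)^{2d-2N}\psi^\sharp(z)q(z)^2\le C\int_{\mathbf Y}D(z',y)^{-n-1}\theta(z')\frac{dz'}{\omega(z')}.
$$

Integrate over $y$ and apply Lemma 4.1(iii). ∎

### 4.2. Comparison with discretization

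The *cell* of $y$ at scale $\tau$ is $\{z\in\mathbf Y:\|z-y\|_{y,\tau}\le1\}$. A *$\tau$-grid* is a subset of $\mathbf Y$ meeting every cell. On an interval, cells have the size of the gaps between about $\tau$ Chebyshev nodes.

Let $\mathcal N_\tau$ be the set of $\psi\in\mathbb R[y]_d$ which are nonnegative on some $\tau$-grid. It decreases with $\tau$. Define

$$
\begin{aligned}
\mathbf K_\tau&=\{u\in\mathbf B:\ \varphi_j(u)\le0\ \forall j,\ -p(u,\cdot)\in\mathcal N_\tau\},\\
E(\tau)&=\sup\{r^\star-f(u)/g(u):\ u\in\mathbf K_\tau,\ g(u)\ge g^\star\}.
\end{aligned}
$$

Thus $E(\tau)$ is the largest error caused by replacing $\mathbf Y$ with a $\tau$-grid. A one-sided comparison of Lasserre's bounds with the nodes of a positive cubature rule is known [MPSV]. To identify the exponent, we need a comparison in both directions.

**Theorem 4.1.** *There is $C_1\ge1$, depending only on $\mathbf Y$ and $d$, such that*

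$$
\mathcal N_{C_1k}\subseteq\mathcal P^k\subseteq\mathcal N_{k/C_1}\qquad(k\ge2C_1).
$$

*Under **A1–2**, it follows that $\mathbf K_{C_1k}\subseteq\Lambda_k\subseteq\mathbf K_{k/C_1}$ and*

$$
E(C_1k)\le r^\star-r_k\le\frac{\max_{\mathbf B}g}{g^\star}\,E(k/C_1).\tag{6}
$$

*Proof.* Let $0\ne\psi\in\mathcal N_{Rk}$ with $R\ge1$, and work at scale $k$. By (2), each $y\in\mathbf Y$ has a point $z\in\mathbf Y$ with $\|z-y\|_y\le1/R$ and $\psi(z)\ge0$. So $\psi\ge-C\psi^\sharp/R$ on $\mathbf Y$, and

$$
\psi\ge|\psi|-2C\psi^\sharp/R\ge\psi^2/\psi^\sharp-2C\psi^\sharp/R.
$$

For a large constant $R$, Proposition 4.1 shows that $\psi\in\mathcal P^k$.

Now let $\psi\notin\mathcal N_\tau$, so that $\psi<0$ on some cell. By Lemma 4.1(ii) and (iv), this cell contains a point $z$ with $\psi(z)\le-c\psi_\tau^\sharp(z)$. By (2) and Lemma 4.1(iv),

$$
\psi(z')\le\psi_\tau^\sharp(z)\big(-c+CR^{-1}D_{R\tau}(z,z')^d\big)\qquad(z'\in\mathbf Y,\ R\ge1).
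$$

For $\chi=\chi_{z,R\tau}$, inequality (4) and Lemma 4.1 give

$$
\int_{\mathbf Y}\chi^2\ge c\,\omega_{R\tau}(z),\qquad\int_{\mathbf Y}D_{R\tau}(z,\cdot)^d\chi^2\le C\omega_{R\tau}(z).
$$

Thus $\int_{\mathbf Y}\psi\chi^2<0$ for a large constant $R$, and $\psi\notin\mathcal P^k$ if $k\ge\kappa R\tau$. This proves the first assertion.

Normalized point evaluations give $\mathbf K_{C_1k}\subseteq\Lambda_k$ and the left side of (6). Inequality (1) gives $\Lambda_k\subseteq\mathbf K_{k/C_1}$. If $\mathscr L$ solves $(\mathrm D_k)$, then (1) also gives

$$
u_{\mathscr L}\in\mathbf K_{k/C_1},\qquad g(u_{\mathscr L})\ge g^\star,\qquad g^\star(r^\star-r_k)\le-F(u_{\mathscr L}).
$$

These imply the right side of (6). ∎

### 4.3. Semialgebraic approximation of the cones

Theorem 4.1 changes $k$ by a fixed factor, which is too coarse to produce a limit. We now reduce this factor to $1+\varepsilon$. The first step is to concentrate a witness of $\psi\notin\mathcal P^k$ near one cell.

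**Proposition 4.2.** *For each $\varepsilon>0$ there are $\gamma,C_\varepsilon,k_0>0$ with the following property. If $k\ge k_0$ and $\psi\in\mathbb R[y]_d\setminus\mathcal P^k$, then there are $y\in\mathbf Y$ and a real polynomial $q$ of degree at most $(1+\varepsilon)k$ such that, at scale $k$,*

$$
|q(z)|\le C_\varepsilon D(y,z)^{-2N}\quad(z\in\mathbf Y),\qquad\int_{\mathbf Y}\psi q^2\le-\gamma\,\psi^\sharp(y)\,\omega(y).
$$

*Proof.* Choose $q_0\in\mathbb R[y]_k$ with $\int_{\mathbf Y}\psi q_0^2<0$, and put $I=\int_{\mathbf Y}\psi^\sharp M_{q_0}^2$.

We first make the integral uniformly negative. Apply (5) with $\rho=1/\psi^\sharp_{k/R_1}$ at scale $k/R_1$, where $R_1=1+6\kappa/\varepsilon$. By (2), $\psi^\sharp_{k/R_1}$ and $\psi^\sharp$ are comparable, with constants depending on $\varepsilon$. After multiplying by a constant, we obtain a polynomial $b$ with

$$
\deg b\le\varepsilon k/3,\qquad c_\varepsilon\le b\psi^\sharp\le1\ \text{ on }\mathbf Y.
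$$

Put $q_1=(1-b\psi)q_0$. On $\mathbf Y$ we have $|b\psi|\le1$, so $|q_1|\le2|q_0|$ and $\psi(1-b\psi)^2\le\psi-b\psi^2$. By Proposition 4.1, there is $\gamma=\gamma(\varepsilon)>0$ with

$$
\int_{\mathbf Y}\psi q_1^2\le-2\gamma I,\qquad\int_{\mathbf Y}|\psi|q_1^2\le4I.\tag{7}
$$

Next we build an approximate partition of unity by squares. Let $\Xi$ be the integral in (5) for $\rho=1$ at scale $\tau=k/R_2$. Its values on $\mathbf Y$ lie in an interval $[c,C]$ independent of $R_2$. Choose a univariate polynomial $\pi$ with $|t\pi(t)^2-1|\le\gamma/4$ on this interval. Then choose $R_2\ge1$ so that $(2\deg\pi+1)\kappa/R_2\le\varepsilon/3$.

The polynomials $\zeta_y=\pi(\Xi)\chi_{y,\tau}$ have degree at most $\varepsilon k/3$. For $z\in\mathbf Y$ they satisfy

$$
|\zeta_y(z)|\le C_\varepsilon D(y,z)^{-3N},\qquad\Big|\int_{\mathbf Y}\zeta_y(z)^2\frac{dy}{\omega_\tau(y)}-1\Big|\le\frac\gamma4.
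$$

Fubini's theorem and (7) give

$$
\int_{\mathbf Y}\Big(\int_{\mathbf Y}\psi\,\zeta_y^2q_1^2\Big)\frac{dy}{\omega_\tau(y)}\le-\gamma\int_{\mathbf Y}\psi^\sharp(y)M_{q_0}(y)^2\,dy.
$$

Hence, for some $y$, the inner integral is at most $-\gamma\psi^\sharp(y)M_{q_0}(y)^2\omega_\tau(y)$. Take $q=\zeta_yq_1/M_{q_0}(y)$. The two required bounds follow from $\omega_\tau\ge\omega$ and $|q_1(z)|\le2M_{q_0}(y)D(y,z)^N$. Finally, $\deg q\le k+2\varepsilon k/3+d\le(1+\varepsilon)k$ for large $k$. ∎

The second step transfers such a witness to other points and other orders. A *configuration* is a tuple $(\psi,\tau,y,A)$ with $0\ne\psi\in\mathbb R[y]_d$, $\tau\ge2$, $y\in\mathbf Y$ and $A$ satisfying (3). Attach to it the rescaled objects

$$
\begin{aligned}
P(v)&=\psi(y+Av)/\psi^\sharp(y),&\Omega&=A^{-1}(\mathbf Y-y),\\
\Psi(v)&=2\tau^2\big(H(y+Av)-1\big),&\Phi(v)&=\tau V(y+Av).
\end{aligned}
$$

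The coefficients of $P$ are bounded, $0\in\Omega$, and $\Psi=0$ on $\Omega$. By Lemma 4.2(iii),

$$
\Psi\text{ is }C(1+R)\text{-Lipschitz on }\{v\in\mathbb C^n:|v|\le R\},\qquad\Phi=2\tau\operatorname{arsinh}\frac{\sqrt\Psi}{2\tau}\le\sqrt\Psi.\tag{8}
$$

The *state* of the configuration is the point of $\mathbb R^{\mathbb N}$ listing

- the coefficients of $P$;
- the numbers $\operatorname{dist}(v,\Omega)$ for $v\in\mathbb Q^n$;
- the numbers $\Psi(v)$ for $v\in(\mathbb Q+\mathrm i\mathbb Q)^n$.

Each coordinate is bounded over all configurations. Hence every sequence of states has a subsequence converging in the product topology.

Suppose that the states of a sequence converge and that $\tau_i\to\infty$. Then there are $P$, $\Phi$ and $\Omega$, determined by the limit state, such that

$$
P_i\to P,\qquad\Phi_i\to\Phi\ \text{ locally uniformly on }\mathbb C^n,\qquad\mathbf 1_{\Omega_i}\to\mathbf 1_\Omega\ \text{ a.e. on }\mathbb R^n.\tag{9}
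$$

The second assertion follows from (8). For the third, the convex functions $\operatorname{dist}(\cdot,\Omega_i)$ converge locally uniformly; let $\Omega$ be the zero set of the limit. A point outside $\Omega$ is eventually outside $\Omega_i$. If $v\notin\Omega_i$, separation gives, for each $r>0$, a point within $r$ of $v$ at distance at least $r$ from $\Omega_i$. So an interior point of $\Omega$ is eventually in $\Omega_i$. The boundary of the convex set $\Omega$ has measure zero, which proves (9).

**Proposition 4.3.** *Let $\varepsilon>0$, $k_i\to\infty$ and $\psi_i\in\mathbb R[y]_d\setminus\mathcal P^{k_i}$. Along a subsequence, there are configurations $(\psi_i,k_i,y_i,A_i)$ whose states converge to a point $\mathsf s$ with the following property. Whenever the states of configurations $(\psi_i',\tau_i',y_i',A_i')$ converge to $\mathsf s$ and $\tau_i'\to\infty$, we have*

$$
\psi_i'\notin\mathcal P^{\lfloor(1+2\varepsilon)\tau_i'\rfloor}\quad\text{for all large }i.
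$$

*Proof.* Constants in this proof may depend on $\varepsilon$. Take $y_i,q_i$ from Proposition 4.2, choose $A_i$ as in (3), and put $Q_i(v)=q_i(y_i+A_iv)$. Since $\omega(y_i)\asymp|\det A_i|$,

$$
|Q_i(v)|\le C(1+|v|)^{-2N}\ \text{ on }\Omega_i,\qquad\int_{\Omega_i}P_iQ_i^2\le-c.
$$

Lemma 4.2(ii) gives $|Q_i|\le Ce^{(1+\varepsilon)\Phi_i}$ on $\mathbb C^n$. Pass to a subsequence along which the states converge to some $\mathsf s$ and, by Montel's theorem, $Q_i$ converges locally uniformly to an entire function $Q$. This function is real on $\mathbb R^n$. By (9) and dominated convergence,

$$
|Q|\le Ce^{(1+\varepsilon)\Phi},\qquad\int_\Omega|P|Q^2<\infty,\qquad\int_\Omega PQ^2<0.\tag{10}
$$

Now consider the primed sequence, which has the same limits in (9). We approximate $Q$ by polynomials adapted to it.

Choose $R_i\to\infty$ so slowly that $|\Phi_i'-\Phi|\le1$ on $|v|\le R_i+1$ for all large $i$. Let $\beta_i:\mathbb C^n\to[0,1]$ be smooth, supported in this ball and equal to $1$ on $|v|\le R_i$, with uniformly bounded gradients. The weight

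$$
W_i=2(1+\varepsilon)\Phi_i'+(n+1)\log(1+|v|^2)
$$

is plurisubharmonic. By (10),

$$
\int_{\mathbb C^n}|Q\,\bar\partial\beta_i|^2e^{-W_i}\le C\int_{|v|\ge R_i}(1+|v|^2)^{-n-1}\longrightarrow0.
$$

Let $U_i$ be the solution of $\bar\partial U_i=Q\,\bar\partial\beta_i$ given by Theorem 2.2. Then $G_i=\beta_iQ-U_i$ is entire, and

$$
\int_{\mathbb C^n}|G_i|^2e^{-2(1+\varepsilon)\Phi_i'}(1+|v|^2)^{-n-3}\le C.\tag{11}
$$

The weights $W_i$ are locally uniformly bounded. Thus $G_i\to Q$ in $L^2_{\rm loc}$, and hence locally uniformly.

We apply the mean value inequality to (11) in two ways. On unit balls, together with Lemma 4.2(i), it gives

$$
|G_i(v)|\le C_i(1+|v|)^{(1+\varepsilon)\tau_i'+n+3}.
$$

So $G_i$ is a polynomial of degree at most $(1+\varepsilon)\tau_i'+n+3$. Next let $v\in\Omega_i'$. By (8), $\Phi_i'\le C$ on the complex ball of radius $(1+|v|)^{-1}$ about $v$. On this ball the mean value inequality gives

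$$
|G_i(v)|\le C(1+|v|)^{2n+3}\qquad(v\in\Omega_i'),\tag{12}
$$

with $C$ independent of $i$. Replace the coefficients of $G_i$ by their real parts. This preserves (12) and the convergence to $Q$ on $\mathbb R^n$.

It remains to suppress the growth in (12). For fixed $R\ge1$, put $X_i(v)=\chi_{y_i',\tau_i'/R}(y_i'+A_i'v)$. By (2), (4) and Lemma 4.3, on $\Omega_i'$ we have

$$
|X_i^2-1|\le C\min\{1,|v|/R\},\qquad|X_i|\le C_R(1+|v|)^{-3N},
$$

where $C$ does not depend on $R$. The functions $\mathbf 1_{\Omega_i'}P_i'G_i^2X_i^2$ are dominated by a multiple of the integrable function $(1+|v|)^{d+4n+6-6N}$. Fatou's lemma gives

$$
\limsup_i\int_{\Omega_i'}P_i'(G_iX_i)^2\le\int_\Omega PQ^2+C\int_\Omega|P|Q^2\min\{1,|v|/R\}.
$$

By (10), the right side is negative for large $R$. Take also $R\ge2\kappa/\varepsilon$. Then $\deg(G_iX_i)\le(1+2\varepsilon)\tau_i'$ for large $i$. Returning to the original coordinates proves the claim. ∎

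**Theorem 4.2.** *Assume **B1–2**. For every $\varepsilon>0$ there are sets $\mathcal C_\tau$, $\tau\ge2$, with $\mathcal P\subseteq\mathcal C_\tau\subseteq\mathbb R[y]_d$, such that $\{(\tau,\psi):\psi\in\mathcal C_\tau\}$ is semialgebraic and*

$$
\mathcal P^{\lfloor(1+2\varepsilon)k\rfloor}\subseteq\mathcal C_k\subseteq\mathcal P^k\qquad\text{for all large integers }k.
$$

*Proof.* A *box* is a subset of $\mathbb R^{\mathbb N}$ obtained by restricting finitely many coordinates to open intervals with rational endpoints. The boxes form a countable base of the product topology.

Call a box $O$ *good* if there is $\tau_O$ such that every configuration with state in $O$ and $\tau\ge\tau_O$ has $\psi\notin\mathcal P^{\lfloor(1+2\varepsilon)\tau\rfloor}$. Each point $\mathsf s$ supplied by Proposition 4.3 lies in a good box. Otherwise, boxes shrinking to $\mathsf s$ would yield a primed sequence violating that proposition.

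Enumerate the good boxes as $O_1,O_2,\dots$. We claim that there is $J$ such that, for $k\ge J$, every $\psi\notin\mathcal P^k$ has a configuration $(\psi,k,y,A)$ with state in $O_1\cup\dots\cup O_J$.

If not, choose a counterexample $(\psi_J,k_J)$ for each $J$. By Proposition 4.3, a subsequence has configurations whose states converge to a point of some $O_l$. These states eventually lie in $O_l$, which is impossible for $J\ge l$. The claim follows.

Let $\mathcal C_\tau$ consist of $\mathcal P$ and of all $\psi$ having no configuration $(\psi,\tau,y,A)$ with state in $O_1\cup\dots\cup O_J$. The claim gives the second inclusion of the theorem, and the definition of a good box gives the first.

Under **B2**, the configurations form a semialgebraic set, and each coordinate of the state is a semialgebraic function on it. Only finitely many coordinates enter the definition of $\mathcal C_\tau$, so the family is semialgebraic. ∎

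### 4.4. The exact rates

**Theorem 4.3.** *Assume **A1–2** and **B1–2**.*

(i) *Let $(e_k)$ be any of the sequences $(e_k^{\rm val})$, $(e_k^{\rm sol})$, $(e_k^{\rm set})$. Either $e_k=0$ for all large $k$, or there are $c>0$ and a rational $\alpha>0$, depending on the instance and the sequence, such that*

$$
e_k=(c+o(1))\,k^{-\alpha}.
$$

(ii) *We have $r_k=r^\star$ for large $k$ if and only if $E(\tau)=0$ for large $\tau$. Otherwise, the exponent of $r^\star-r_k$ is determined by $E(\tau)\asymp\tau^{-\alpha}$. The same relation holds between $e_k^{\rm set}$ and $\sup_{u\in\mathbf K_\tau}\operatorname{dist}(u,\mathbf K\cap\mathbf B)$.*

(iii) *If **A3** also holds, then $\lim_{k\to\infty}k^2(r^\star-r_k)$ exists and is finite. If a Slater point lies in $\mathbf B$, the same is true of $\lim_{k\to\infty}k^2e_k^{\rm set}$.*

*Proof.* (i) By Proposition 3.1, we may suppose that $e_k>0$ for all $k$. Fix $\varepsilon>0$, take $\mathcal C_\tau$ from Theorem 4.2, and put $\phi(\tau)=e(\mathcal C_\tau)$. The sets $\mathbf K$, $\mathbf S$, $\mathbf M^*$ and $\mathbf M_0^*$ are semialgebraic, so $\phi$ is semialgebraic.

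For large $k$ we have $e_{\lfloor(1+2\varepsilon)k\rfloor}\le\phi(k)\le e_k$. Hence $\phi(\tau)\sim c_\varepsilon\tau^{-\alpha}$ with $c_\varepsilon>0$ and $\alpha$ a positive rational number. Since $(e_k)$ is nonincreasing,

$$
\phi(k)\le e_k\le\phi\big(\lfloor k/(1+2\varepsilon)\rfloor\big)
$$

for large $k$. Therefore

$$
c_\varepsilon\le\liminf_kk^\alpha e_k\le\limsup_kk^\alpha e_k\le(1+2\varepsilon)^\alpha c_\varepsilon.
$$

In particular $e_k\asymp k^{-\alpha}$, so $\alpha$ does not depend on $\varepsilon$. Letting $\varepsilon\to0$ shows that the upper and lower limits agree.

(ii) This follows from (i), Theorem 4.1 and the monotonicity of $\mathbf K_\tau$.

(iii) Constants may now depend on the data. We first show, without **A3** or **B2**, that

$$
\max_{y\in\mathbf Y}p(u,y)\le C\tau^{-2}\qquad(u\in\mathbf K_\tau).\tag{13}
$$

Let $y$ minimize $\psi=-p(u,\cdot)$ on $\mathbf Y$, and choose $z$ in its cell with $\psi(z)\ge0$. Since $w_a\le C\tau^2$, we have $|z-y|\le C/\tau$.

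The affine function $\nabla\psi(y)\cdot(\,\cdot-y)$ is nonnegative on $\mathbf Y$. It is therefore zero, or equal to $\lambda\ell_a$ with $a\in\mathbf Y^\circ$, $0<\lambda\le C$ and $\ell_a(y)=0$. In the latter case $w_a(y)=1$, so $\ell_a(z)\le\tau^{-2}$. Taylor's formula gives $\psi(z)-\psi(y)\le C\tau^{-2}$, which proves (13).

Let $\bar u$ be a Slater point. By (13) and convexity, $u+C'\tau^{-2}(\bar u-u)\in\mathbf K$ for a suitable $C'$ and all large $\tau$. Since $F\ge0$ on $\mathbf K$, we obtain $E(\tau)=O(\tau^{-2})$. If $\bar u\in\mathbf B$, the corrected point also lies in $\mathbf B$. Both assertions now follow from (i) and (ii). ∎

For a single polynomial, the bound $O(k^{-2})$ behind part (iii) is that of [Z]. The existence of the limit in part (i) has a consequence that two-sided bounds alone do not give.

**Corollary 4.1.** *Under **A1–2** and **B1–2**, suppose that $r_k<r^\star$ for all $k$. Then Aitken's extrapolation*

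$$
\hat r_k=r_k+\frac{(r_{2k}-r_k)^2}{2r_{2k}-r_k-r_{4k}}
$$

*is defined for large $k$ and satisfies $|\hat r_k-r^\star|=o(r^\star-r_{4k})$.*

*Proof.* Put $e_k=r^\star-r_k$ and $\lambda=2^{-\alpha}$. The numerator is asymptotic to $(1-\lambda)^2e_k^2$ and the denominator to $(1-\lambda)^2e_k$. Thus $\hat r_k-r^\star=o(e_k)$, while $e_{4k}\sim\lambda^2e_k$. ∎

**Remark 4.1.** Suppose that the data, $\mathfrak R$ and $g^\star$ are given by real algebraic numbers. Then quantifier elimination computes $E$. So finite convergence of $r_k$ is decidable, and its exponent is computable. The proof gives no closed formula for the constant $c$, and $\hat r_k$ need not be a lower bound. Nonconvex index sets, including spheres, are not covered.

## 5. Examples

**Example 5.1** (polynomial minimization). Let $h\in\mathbb R[y]$ be nonconstant. Take $f=-x$, $g=1$, $p=x-h(y)$ and $\mathfrak R\ge\max_{\mathbf Y}|h|$. Then $-r_k$ is Lasserre's upper bound

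$$
h^{(k)}=\min_{0\ne q\in\mathbb R[y]_k}\frac{\int_{\mathbf Y}hq^2}{\int_{\mathbf Y}q^2},
$$

which is strictly larger than $\min_{\mathbf Y}h$. So on every semialgebraic convex body,

$$
h^{(k)}-\min_{\mathbf Y}h\sim ck^{-\alpha}
$$

with $c>0$ and a rational $\alpha\ge2$. This holds however degenerate the minimizers are, and also when they lie at singular boundary points.

**Example 5.2** (every positive rational exponent occurs). Let $\mathbf Y=[-1,1]^2$ and $g=\mathfrak R=g^\star=1$. For integers $1\le i<j$ and $1\le l\le j$, consider

$$
\min_{x\in\mathbb R}\ x\quad\text{s.t.}\quad y_1^{2l}+xy_2^{2i}+y_2^{2j}\ge0\quad\forall y\in\mathbf Y.
$$

Here $\mathbf K=[0,\infty)$, and **A3** fails at $y=0$.

Put $x=-t^{2(j-i)}$ with $t>0$ small. The set on which the constraint fails is the image of the nonempty bounded open set $\{\eta_1^{2l}-\eta_2^{2i}+\eta_2^{2j}<0\}$ under $\eta\mapsto(t^{j/l}\eta_1,t\eta_2)$. Its inradius is of order $t^{j/l}$. Near the origin, cells are comparable to discs of radius $1/\tau$. So the largest $t$ with $x\in\mathbf K_\tau$ is of order $\tau^{-l/j}$, and Theorem 4.3 gives

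$$
r^\star-r_k\sim c\,k^{-2l(j-i)/j}.
$$

Given a rational $\alpha>0$, choose $l>\alpha/2$, then $j\ge l$ with $j\alpha/(2l)\in\mathbb N$, and put $i=j-j\alpha/(2l)$. The exponent is then $\alpha$. For instance, $(i,j,l)=(2,3,1)$ gives $k^{-2/3}$, so the bound $O(\log k/k)$ can fail without the Slater condition.

**Example 5.3** (**B2** cannot be omitted). Let $\beta>1$, $\mathbf Y=\{y:|y_1|^\beta\le y_2\le1\}$ and $g=\mathfrak R=g^\star=1$. Minimize $x$ subject to $p(x,y)=xy_1-y_2\le0$ on $\mathbf Y$. For $|x|\le1$,

$$
\max_{\mathbf Y}p(x,\cdot)=c_\beta|x|^{\beta/(\beta-1)}\qquad\text{with }c_\beta>0.
$$

By (13), this maximum is $O(\tau^{-2})$ on $\mathbf K_\tau$. Conversely, let $y^0=(0,\frac12)$. The cell of $y$ contains $y+c\tau^{-2}(y^0-y)$, and $p(x,y^0)=-\frac12$. So $x\in\mathbf K_\tau$ whenever the maximum is at most $c\tau^{-2}/2$. Theorem 4.1 yields

$$
r^\star-r_k\asymp k^{-2(\beta-1)/\beta},
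$$

and the exponent is irrational when $\beta$ is.

## Appendix A

*Proof of Lemma 4.2.* (i) The function $H$ is continuous and grows at most linearly. For each admissible choice of $(\lambda_i,a_i)$, the function $\operatorname{arcosh}\sum_i\lambda_i|\ell_{a_i}|$ is the function of Proposition 2.2 composed with an affine map. Thus $V$ is a continuous supremum of plurisubharmonic functions, and so is plurisubharmonic.

(ii) We construct an inscribed ellipse, as in [BLM]. Fix $z$ and $t>V(z)$, and consider the following linear inequalities in $b\in\mathbb R^n$:

$$
\cosh t\,|\ell_a(z)|-\operatorname{Re}\ell_a(z)\le\sinh^2t\ \ell_a(b)\qquad(a\in\mathbf Y^\circ).\tag{14}
$$

Take a convex combination of $n+1$ of them with $\sum_i\lambda_ia_i=0$. Its left side is at most $H(z)\cosh t-1\le\sinh^2t$, and its right side is $\sinh^2t$. By Farkas' lemma, any $n+1$ of the inequalities are consistent. Finitely many of them define a bounded set, so Helly's theorem gives a common solution $b$.

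Put $b_1=(\operatorname{Re}z-b)/\cosh t$ and $b_2=\operatorname{Im}z/\sinh t$. Inequality (14) implies $\ell_a(b)\ge0$. Moving $\operatorname{Re}\ell_a(z)$ to the right and squaring gives

$$
(a\cdot b_1)^2+(a\cdot b_2)^2\le\ell_a(b)^2.
$$

Hence $\Gamma(\theta)=b+b_1\cos\theta+b_2\sin\theta$ lies in $\mathbf Y$ for real $\theta$, and $\Gamma(\mathrm it)=z$. The trigonometric polynomial $q\circ\Gamma$ has degree at most $\deg q$. The maximum principle gives $|q(z)|\le e^{t\deg q}\max_{\mathbf Y}|q|$. Let $t\downarrow V(z)$.

(iii) Put $h(\zeta)=|\zeta|-\operatorname{Re}\zeta$. Then $\tau^2(H-1)=\max\sum_i\lambda_ih(\tau^2\ell_{a_i})$. For $\zeta\ne0$ and any $w>0$,

$$
|\nabla h(\zeta)|=\big|\zeta/|\zeta|-1\big|\le2|\zeta-w|/w.
$$

Take $w=w_a(y)$. Along the segment from $z$ to $z'$, the value $\zeta=\tau^2\ell_a$ satisfies $|\zeta-w|\le1+R\sqrt w$ and travels a distance at most $\sqrt w\,\|z-z'\|_y$. So $h(\tau^2\ell_a)$ changes by at most $2(1+R)\|z-z'\|_y$. Convex combinations and maxima preserve this bound. ∎

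*Proof of Lemma 4.3.* Let $J=\lceil\tau\rceil$, and let $T(\theta)=\big(\sin J\theta/(J\sin\theta)\big)^2$ be the normalized Fejér kernel. Let $L$ be the maximum of $\ell_a(z)$ over $\mathbf Y^\circ\times\mathbf Y$.

Fix $a$ and $y$. Write $\ell_a(z)=L\sin^2\theta$ and $\ell_a(y)=L\sin^2\theta_0$, with angles in $[0,\pi/2]$. The function $T(\theta-\theta_0)+T(\theta+\theta_0)$ is a polynomial in $z$ of degree at most $J-1$, and its value at $y$ lies in $[1,2]$. Divide by this value and call the result $T_a(z)$.

Put $t=\tau|\sqrt{\ell_a(z)}-\sqrt{\ell_a(y)}|$ and $b_a=\tau^2a/\sqrt{w_a(y)}$. We have

$$
|\sin(\theta\pm\theta_0)|\ge|\sin\theta-\sin\theta_0|,\qquad|b_a\cdot(z-y)|\le t^2+2t.
$$

Hence, on $\mathbf Y$,

$$
0\le T_a(z)\le C(1+t)^{-2}\le C\big(1+|b_a\cdot(z-y)|\big)^{-1}.
$$

Choose $a_1,\dots,a_n\in\mathbf Y^\circ$ for which $|\det(b_{a_1},\dots,b_{a_n})|$ exceeds half its maximum. The same choice works near $y$, so the $a_i$ can be taken constant on each part of a finite Borel partition of $\mathbf Y$. Cramer's rule gives $\|\xi\|_y\le2\sum_i|b_{a_i}\cdot\xi|$. Thus $\chi_y=(T_{a_1}\cdots T_{a_n})^{3N}$ has the stated degree and decay.

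By Lemma 4.1(i) and (iv), the integrand in (5) is at most

$$
C\frac{\rho(z)}{\omega(z)}D(y,z)^{2d+n-6N}\le C\frac{\rho(z)}{\omega(z)}D(z,y)^{-n-1}.
$$

Lemma 4.1(iii) gives the upper bound in (5).

For the lower bound, integrate only over the points $y\in\mathbf Y$ with $\|y-z\|_z\le\delta$, where $\delta$ is a small constant. For these points, $\chi_y(z)\ge1/2$ by Lemma 4.1(i) and (4), and $\rho(y)/\omega(y)\asymp\rho(z)/\omega(z)$. They form a set of volume at least $c\,\omega(z)$ by Lemma 4.1(ii). ∎
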